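# Sampling with Stale Updates under One Upload per Client: A Tight $S^{3/2}$ Variance Overhead for Fixed Update Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), a client that holds $S$ models may be able to upload only one update per round. GVR\* substitutes stored updates for the missing ones and minimizes the sampling variance of the current round. We determine how far this rule can be improved without extra uploads. We consider update sequences that are fixed in advance and for which some offline policy keeps the second moment of the sampled correction at most $V$, on average over every $\lceil\sqrt S\rceil$ rounds. On this class, the worst-case variance of GVR\* is $S^2V$ up to logarithmic factors. Every online policy has worst-case variance $\Omega(S^{3/2}V)$, even if it keeps all past uploads and combines them with optimal coefficients. We give an online policy, MMFL-QVR, that takes $V$ as input and has expected variance $O(S^{3/2}V)$ in every round. The minimax overhead is therefore $\Theta(S^{3/2})$.

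## 1 Introduction

MMFL trains several models on one pool of clients, typically with one model per client in each round [2]. Zhang et al. [1] derive the assignment probabilities that minimize the variance of the aggregated update. To stabilize training, they also let the server reuse each client's last upload, following FedVARP [3]. The combined method is GVR\*.

Once uploads are stored, an assignment affects both the present variance and the future quality of the server's memory. Minimizing the former need not be optimal over many rounds. We ask how much is lost, and how much any online policy can recover **under the same upload constraint**.

### 1.1 Research Challenges

**Lost uploads accumulate.** The best schedule may need almost every round to keep the memory fresh. A policy that wastes a small fraction of its uploads can then build a large backlog.

**Unbiasedness forces waste.** Every model whose update differs from its stored value needs positive probability, even if the difference is about to vanish.

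**The right time to store is unknown.** An update stored too early must be uploaded again, while waiting costs variance.

### 1.2 Our Contributions

Our results concern fixed sequences that are *$V$-trackable*, the condition described in the abstract and formalized in Definition 1.

1. We show that **GVR\* can lose a factor $\Omega(S^2/\log^2S)$**, even against a simple online policy, and never loses more than $O(S^2)$ (Theorem 1).
2. We prove an **$\Omega(S^{3/2})$ lower bound for all online policies**. It also covers optimal reweighting of stale updates, as in MMFL-StaleVR [1] (Theorem 2).
3. We propose **MMFL-QVR**, which matches this bound up to a constant when $V$ is known (Theorem 3).

| Policy | Worst-case variance per round |
|---|---|
| Offline benchmark | at most $V$, averaged over windows |
| GVR\* | between $\Omega(S^2V/\log^2S)$ and $O(S^2V)$ |
| Any online policy | $\Omega(S^{3/2}V)$ |
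| MMFL-QVR, given $V$ | $O(S^{3/2}V)$ |

Proofs appear in the Supplementary Material.

## 2 Related Work

**Client Sampling and Stale Updates.** Norm-based sampling minimizes the variance of one round, for one model [4] and for several [1]. Stored updates serve as control variates in SAGA [5], FedVARP [3] and FedStale [6]. Analyses of SAGA with nonuniform sampling balance variance against refresh frequency for a fixed distribution [7, 8]. We optimize over adaptive sampling and storage decisions.

**Online Variance Reduction.** Borsos et al. [9] and El Hanchi and Stephens [10] bound regret against the best fixed distribution and the per-round optimal distributions, respectively. Their estimators store no updates, so the per-round optimum cannot be beaten. With stored updates, we show that it is polynomially suboptimal. Usami [11] studies online tracking of one stream with a charge per refresh. We know of no earlier minimax rate for unbiased sampling in which many stored vectors share one upload.

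**Borrowed Techniques.** Acting with probability proportional to a distance is Meyerson's idea [12]. Revealing a hidden center at a finer scale follows Fotakis [13]. Preserving a backlog with a saturating stream is standard in flow-time lower bounds [14].

## 3 System Model

### 3.1 Problem Formulation

Fix a client. Its update for model $s\in\{1,\dots,S\}$ in round $\tau\in\{1,\dots,T\}$, weighted by its dataset ratio, is a Euclidean vector $u_s^\tau$. The sequence is fixed in advance, and its dimension and length are arbitrary. The server stores $h_s^\tau$, initially zero. The *residual* is $\delta_s^\tau=\|u_s^\tau-h_s^\tau\|$. Each round has three steps.

**Allocation.** The policy chooses probabilities $p_s^\tau\ge0$ with $\sum_sp_s^\tau\le1$. At most one update is uploaded, and it is $u_s^\tau$ with probability $p_s^\tau$.

**Aggregation.** The server uses the unbiased estimate
$$h_s^\tau+\frac{\mathbb 1\{s\text{ uploaded}\}}{p_s^\tau}(u_s^\tau-h_s^\tau).$$

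**Storage.** The policy decides whether the upload replaces $h_s^\tau$.

Summed over models, the conditional second moment of the correction and the conditional variance are
$$c^\tau=\sum_s\frac{(\delta_s^\tau)^2}{p_s^\tau},\qquad v^\tau=\sum_s(\delta_s^\tau)^2\Big(\frac1{p_s^\tau}-1\Big)\le c^\tau .$$
Zero residuals contribute zero. The quantity $c^\tau$ is the stale-update analogue of the sampling term in $Z_g$ of [1].

An *online* policy sees the current and past updates of all $S$ models. An *offline* policy sees the entire sequence, but not its own future draws. By GVR\* we mean the policy that stores every upload and minimizes $v^\tau$, which gives $p_s^\tau\propto\delta_s^\tau$.

### 3.2 Benchmark

**Definition 1 (Trackable sequences).** Let $L=\lceil\sqrt S\rceil$. A sequence is *$V$-trackable* if some offline policy satisfies $\sum_{\tau\in I}\mathbb Ec^\tau\le LV$ for every interval $I$ of at most $L$ rounds.

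**Remark 1 (Several clients).** Variances add across independently sampled clients, so our upper bounds apply client by client when all clients may be active. Our lower bounds need only one client with nonzero updates. They therefore hold for every server budget $m\ge1$.

**Remark 2 (Finite sums).** Reading $s$ as a component of a finite sum gives the single-sample SAGA estimator. Its variance is at most $c^\tau$. It equals $v^\tau$ in our examples, where different components occupy orthogonal subspaces. All three theorems thus apply with $S$ equal to the number of components.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Limits of Variance-Reduced Sampling

**Theorem 1 (GVR\*).** On every $V$-trackable sequence, GVR\* satisfies $\mathbb Ec^\tau\le121S^2V$ for all $\tau$. For all large $S$, there is a $V$-trackable sequence on which
$$\frac1T\sum_\tau\mathbb Ev^\tau=\Omega\Big(\frac{S^2V}{\log^2S}\Big).$$

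**Theorem 2 (All online policies).** For all large $S$ and every online policy, possibly randomized and given $V$, there is a $V$-trackable sequence on which
$$\frac1T\sum_\tau\mathbb Ev^\tau=\Omega(S^{3/2}V).$$
This holds even if the policy may choose $h_s^\tau$, after seeing $u^\tau$, anywhere in the span of the earlier uploads of model $s$.

**Interpretation.** In Theorem 1, a single model with tiny, persistent noise takes uploads from a saturated client. The backlog grows until models wait almost a full cycle.

In Theorem 2, a large change occurs once every $\sqrt S$ rounds and later receives an unpredictable small correction. In effect, an online policy falls short by $S^{-1/2}$ uploads per round. Each upload that it forgoes costs variance of order $S^2$.

## 5 Queue-Based Variance-Reduced Sampling

MMFL-QVR checks each model locally at random times and queues it with probability proportional to its movement. Rescale so that $V=1$, and assume that $S$ is large. For bounded $S$, GVR\* already meets the bound below. Put
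$$k=\lceil S^{3/4}\rceil,\qquad\alpha=1/k,\qquad\sigma=S^{-1/2},$$
and set $u^\tau=0$ for $\tau\le0$.

**Initialization.** Each model independently receives a *tolerance* $z_s$, equal to $12$ with probability $80\sigma$ and to $\sigma$ otherwise. Define
$$d_s(x,x')=\min\{1,\|x-x'\|/z_s\},\qquad f_s=\sigma z_s\Big/\sum_{s'}z_{s'}.$$
The client keeps a *checkpoint* $g_s$, initially zero. No model is queued.

**Step 1: Extra probability for fast models.** Let $b_s^\tau$ be the diameter of $\{u_s^t:\tau-k\le t\le\tau\}$. Choose $y^\tau\ge0$ minimizing $\sum_sy_s^\tau$ subject to
$$\sum_s\frac{(b_s^\tau)^2}{\alpha+y_s^\tau}\le12k^2.\tag{1}$$
With $\gamma_j=1/(10(j+1)^3)$, put
$$\bar y_s^\tau=\sum_{j\ge0}\gamma_jy_s^{\tau-jk},\qquad w^\tau=\sum_s\bar y_s^\tau .$$
Lemma 5 shows that $w^\tau\le1/4$.

**Step 2: Allocation.** The *demand* $a_s$ is $1$ if $s$ is queued and $d_s(g_s,u_s^\tau)$ otherwise. Set
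$$A^\tau=\sum_sa_s,\qquad\pi_s=\frac{(1-\sigma-w^\tau)\,a_s}{\max\{k,A^\tau\}}.$$
Draw at most one upload. It is a *regular* upload of $s$ with probability $\pi_s$, and an *auxiliary* upload of $s$ with probability $\bar y_s^\tau+f_s$. Aggregation uses $p_s^\tau=\pi_s+\bar y_s^\tau+f_s$.

**Step 3: Storage.** A regular upload sets $h_s=g_s=u_s^\tau$ and leaves $s$ unqueued. Auxiliary uploads are not stored.

**Step 4: Local checks.** Independently, each model other than the regular upload acts as follows.

- With probability $(\alpha a_s-\pi_s)/(1-\pi_s)$, it sets $g_s=u_s^\tau$ and becomes or remains queued.
- With probability $\alpha(1-a_s)/(1-\pi_s)$, it sets $g_s=u_s^\tau$ and remains unqueued.
- Otherwise it does nothing.

These probabilities are valid because $\pi_s\le\alpha a_s$. We call every reset of $g_s$, including one by a regular upload, a *check*. Given the past, each model is checked with probability exactly $\alpha$.

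**Theorem 3 (MMFL-QVR).** Given $V$, on every $V$-trackable sequence and in every round, MMFL-QVR satisfies
$$\mathbb Ev^\tau\le\mathbb Ec^\tau=O(S^{3/2}V).$$

**Interpretation.** With tolerance $\sigma$ everywhere, the checks and Step 1 would together request at most $1+O(\sigma)$ uploads per round in the long run. This is slightly too many. Giving a random $80\sigma$ fraction of the models a large tolerance brings the load below one. The queue then has size $O(k)$ and costs $O(k^2)$. The unqueued models cost $O(S^2\sigma)$. Both terms are of order $S^{3/2}$.

## 6 Conclusion

For fixed, $V$-trackable sequences and one upload per round, the minimax variance is $\Theta(S^{3/2}V)$. Per-round variance minimization misses this rate by a factor of nearly $\sqrt S$.

These bounds are asymptotic, and their constants are large. They concern sampling variance, and we make no convergence claim for updates that react to the sampler's draws. MMFL-QVR needs $V$ and a local history of updates. Like GVR\*, it computes all $S$ updates in each round. Theorem 2 uses the averaging in Definition 1, so the optimal exponent for a benchmark bounded in each single round remains open.

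# Supplementary Material

## A Preliminaries

By rescaling, it suffices to prove the upper bounds for $V=1$ and the lower bounds for $O(1)$-trackable sequences.

For a $1$-trackable sequence, fix a *reference policy* satisfying Definition 1. Denote its memory, residuals, probabilities and upload indicators by $\hat h_s^\tau$, $r_s^\tau$, $q_s^\tau$ and $\chi_s^\tau$. Let $\hat c^\tau$ be its second moment and let $R^\tau=\sum_sr_s^\tau$. All these quantities vanish for $\tau\le0$.

Cauchy–Schwarz gives $R^\tau\le\sqrt{\hat c^\tau}\le(1+\hat c^\tau)/2$. Hence, for every interval $I$,
$$\sum_{\tau\in I}\mathbb E\hat c^\tau\le|I|+L,\qquad\sum_{\tau\in I}\mathbb ER^\tau\le|I|+L,\qquad\mathbb ER^\tau\le\sqrt L.\tag{2}$$
Storing an upload moves the memory by $r_s^\tau$, and $\|u_s^t-\hat h_s^{t+1}\|\le r_s^t$. So for $t<t'$, on every sample path,
$$\|u_s^t-u_s^{t'}\|\le r_s^t+r_s^{t'}+\sum_{t<\tau<t'}\chi_s^\tau r_s^\tau.\tag{3}$$
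The left side is deterministic, so we may take expectations on the right.

## B Proof of Theorem 1

**Upper bound.** Let $D^\tau=\sum_s\delta_s^\tau$, so that $c^\tau=(D^\tau)^2$. GVR\* zeroes residual $\delta_s$ with probability $\delta_s/D$. The remaining sum therefore has conditional second moment at most
$$D^2-\sum_s\delta_s^2\le(1-1/S)D^2 .$$
Let $\Delta^\tau=\sum_s\|u_s^\tau-u_s^{\tau-1}\|$. Minkowski's inequality gives
$$\sqrt{\mathbb Ec^{\tau+1}}\le\Big(1-\frac1{2S}\Big)\sqrt{\mathbb Ec^\tau}+\Delta^{\tau+1}.$$
By (2) and (3), any $S$ consecutive values of $\Delta$ sum to at most $4S$. Thus $\sqrt{\mathbb Ec^\tau}\le4S/(1-e^{-1/2})\le11S$.

**Construction.** Let
$$\nu=S^{-3},\qquad B_*=\Big\lfloor\frac S{10\ln S}\Big\rfloor,\qquad T=\Big\lfloor\frac{B_*^2}{30\nu}\Big\rfloor\le S^5 .$$
In each round, one of the first $S-1$ models takes a new value, in cyclic order. The values of each such model, including its initial zero, are at mutual distance $1$. Model $S$ takes a new value in every round, with mutual distances $\nu$. Different models use orthogonal subspaces. Let $B^\tau\ge1$ count the models with residual $1$.

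Consider the online policy that stores every upload, draws model $S$ with probability $\nu^2$, and otherwise draws uniformly among the $B^\tau$ stale models. Its $B^\tau-1$ is dominated by a $\mathrm{Bin}(T,\nu^2)$ variable, whose mean is at most $1/S$. Therefore
$$\mathbb Ec^\tau=1+\frac{\mathbb E(B^\tau)^2}{1-\nu^2}\le3 ,$$
and the sequence is $3$-trackable.

**Behavior of GVR\*.** A *collision* occurs when one of the first $S-1$ models changes while still stale. Stop at the first collision or when $B^\tau$ reaches $B_*$. Until then, $B^\tau$ increases by one with probability $\nu/(B^\tau+\nu)$ and otherwise stays constant. We use three estimates.

- Stopping by a collision requires missing a stale model $S-1$ times in a row. This has probability at most $T(1-1/B_*)^{S-1}=o(1)$.
- The conditional expected increase of $(B^\tau)^2$ is at most $3\nu$. So stopping at $B_*$ has probability at most $(1+3\nu T)/B_*^2\le1/10+o(1)$.
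- Before stopping, each increase has probability at least $\nu/B_*$. By binomial domination, the probability of not stopping and having $B^{\lfloor T/2\rfloor}<B_*/100$ is $o(1)$.

With probability at least $1/2$, we thus have $B^\tau\ge B_*/100$ throughout the second half. Since $v^\tau\ge B^\tau(B^\tau-1)$, the bound follows. ∎

## C Proof of Theorem 2

### C.1 Construction

There are $n_0=\lfloor S/20\rfloor$ *stream models* and $n_1=S-n_0$ *probes*, in mutually orthogonal subspaces. Time consists of $n_1$ periods of $L$ rounds. Put $W=\lceil n_0/\sqrt L\rceil$.

In each round, the next stream model in cyclic order changes to a new unit vector orthogonal to its earlier values. We omit this change in the second round of each period and in the last round of every twentieth period.

Probe $i$ is zero before period $i$. It has orthonormal vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$ and an independent uniform label $\omega\in\{1,2\}$. Counting rounds from the start of its period, its update is:

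| Round | Update |
|---|---|
| $1$ | $\sqrt L\,\mathbf e_0+\mathbf e_1/L$ |
| $2$ | $\sqrt L\,\mathbf e_0+\mathbf e_2/L$ |
| $3,\dots,W$ | $\sqrt L\,\mathbf e_0$ |
| after $W$ | $\sqrt L\,\mathbf e_0+\mathbf e_\omega/L$ |

### C.2 Every Choice of Labels Is $O(1)$-Trackable

Call a model *due* if it is one of the following:

1. a stream model with nonzero residual;
2. a probe that has reached its round $\omega$ and has never been stored;
3. a probe past its round $W$ with nonzero residual.

A probe that has been stored and is still within its first $W$ rounds is *dormant*. With $\varepsilon=10^{-3}$, the offline policy uses an independent coin in each round to select one of three branches.

- With probability $\varepsilon/L$, it uploads a uniform dormant probe.
- In the first two rounds of a period, with probability $\varepsilon$, it uploads uniformly among the due models and that period's probe.
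- Otherwise, it uploads that period's probe in round $\omega$, and a uniform due model in any other round.

It idles if the relevant set is empty, and it stores only due models. Call a round *diverted* if it uses one of the first two branches.

**Backlog.** Let $B^\tau$ count the due models. An undiverted round clears one due model if there is any. A probe becomes due a second time only if its round $\omega$ was diverted, and this happens in its round $W+1$. In an interval $I$, all other arrivals to the due set number at most $|I|+2-|I|/(20L)$.

Let $I$ run from just after the last round with no due model through round $\tau$. Then
$$B^\tau\le3-\frac{|I|}{20L}+F_1+F_2.$$
Here $F_1$ counts the diverted rounds in $I$. The term $F_2$ counts the diverted rounds $\omega$ of probes whose round $W+1$ lies in $I$.

If $(j-1)L<|I|\le jL$, bound $F_1$ and $F_2$ by their values for the last $jL$ rounds. Each is then a sum of independent indicators with total mean at most $3\varepsilon(j+1)$. By Cauchy–Schwarz,
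$$\mathbb Ee^{F_1+F_2}\le e^{3\varepsilon(e^2-1)(j+1)}\le e^{0.02(j+1)} .$$
Markov's inequality and a union bound give
$$\Pr(B^\tau\ge x)\le\sum_{j\ge1}e^{3-x-(j-1)/20+0.02(j+1)}=O(e^{-x}).\tag{4}$$

**Second moment.** At most $W/L+1$ probes are dormant, each with residual at most $\sqrt2/L$. They contribute
$$O\big((W/L+1)^2/L\big)=O(1).$$

Every other model with nonzero residual has upload probability at least $\varepsilon/(B^\tau+1)$. Apart from the probes never yet stored, these models are due and have residual at most $\sqrt2$. By (4), their expected contribution is $O(1)$.

It remains to consider a probe that is still unstored in its round $a$. Split according to whether the backlog exceeded $\sqrt a$ during its first $a$ rounds. The probability of being unstored is then at most
$$\eta_a=O\big(ae^{-\sqrt a}+e^{-\varepsilon(a-2)/(\sqrt a+1)}\big).$$
Its squared residual is at most $2L$. By Cauchy–Schwarz and (4), its expected contribution in that round is $O(L\sqrt{\eta_a})$. Each value of $a$ occurs at most once in a window of $L$ rounds, and $\sum_a\sqrt{\eta_a}<\infty$. Every such window therefore has expected total $O(L)$.

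### C.3 Cost of an Online Policy

Charge $\mu=n_0^2$ for each upload, in addition to the variance.

**Lemma 4.** Suppose that, during $j$ consecutive rounds, a model has residual at least $x$ up to and including its first upload in those rounds. If $jx\ge\sqrt\mu$, then its expected charge through that upload, or through all $j$ rounds if there is none, is at least $\mu$.

*Proof.* We prove the bound $\mu-(\sqrt\mu-jx)_+^2$ by induction on $j$, conditionally on any history. The case $j=0$ is trivial. Let $G=(\sqrt\mu-(j-1)x)_+$. If the first round uses probability $p$, the expected charge is at least
$$x^2(1/p-1)+p\mu+(1-p)(\mu-G^2)=\mu-(1-p)(G^2-x^2/p).$$
If $G\le x$, this is at least $\mu$. Otherwise $pG^2+x^2/p\ge2Gx$ shows that it is at least $\mu-(G-x)^2$. ∎

After a stream change, the model's distance from the span of its uploads is $1$ until it is uploaded again. The value lasts at least $n_0$ rounds, unless the change occurs in the final $n_0$ rounds. By Lemma 4, at least $T-n_1-n_1/20-n_0$ stream changes each have expected charge at least $\mu$.

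Now consider one of the first $n_1-2n_0$ probes. Let $\beta$ be the probability that it is uploaded in both of its first two rounds. Since $W\sqrt L\ge n_0$, Lemma 4 and the charge for a second upload show that its first $W$ rounds cost at least $(1+\beta)\mu$.

Its label is independent of the history through round $W$. So with probability at least $(1-\beta)/2$, it was not uploaded in round $\omega$. In that event, all its uploads so far are orthogonal to $\mathbf e_\omega$. After round $W$, its residual is then at least $1/L$ until the next upload. At least $n_0L$ rounds remain, so Lemma 4 applies again. The probe's total expected charge is at least
$$(1+\beta)\mu+(1-\beta)\mu/2\ge3\mu/2 .$$

These charges concern disjoint model–round pairs, and there are at most $T$ uploads. Hence
$$\mathbb E\sum_\tau v^\tau\ge\mu\Big[-n_1-\frac{n_1}{20}-n_0+\frac32(n_1-2n_0)\Big]=\mu(0.45n_1-4n_0)\ge\frac{\mu S}5 .$$
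Dividing by $T\le SL$ gives $\Omega(S^{3/2})$. Some fixed choice of labels attains at least this average. ∎

## D Proof of Theorem 3

Throughout, $S$ is large. An event is *negligible* if its probability is at most $\exp(-\Omega(S^{1/4}))$.

Extend the sequence by $u^\tau=u^T$ for $\tau>T$. For a tolerance $z$, put $d^z(x,x')=\min\{1,\|x-x'\|/z\}$ and define
$$X_s^{\tau,z}(h)=\sum_{j\ge0}\alpha(1-\alpha)^jd^z(h,u_s^{\tau+j}),\qquad J_s^{\tau,z}=X_s^{\tau+1,z}(u_s^\tau).$$
Thus $J_s^{\tau,z}$ is the expected truncated movement over a geometric lag of mean $k$. Both quantities lie in $[0,1]$. Suppressing $s$ and $z$, we have
$$X^\tau(h)=\alpha\,d(h,u^\tau)+(1-\alpha)X^{\tau+1}(h).\tag{5}$$
By the triangle inequality,
$$\text{each of }X^{\tau+1}(h),\ d(h,u^\tau),\ J^\tau\text{ is at most the sum of the other two.}\tag{6}$$

Truncating (3) and using (2) gives
$$\sum_sd^\sigma(u_s^t,u_s^{t'})\le t'-t+2\sqrt L/\sigma\le t'-t+3k .$$
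Averaging over the lag yields
$$\sum_sJ_s^{\tau,\sigma}\le4k.\tag{7}$$
Similarly, $\sum_s\|u_s^t-u_s^{t'}\|\le t'-t+1+L$, so
$$\sum_sJ_s^{\tau,12}\le\frac{k+1+L}{12}\le\frac k4.\tag{8}$$

### D.1 The Requested Load

The leading coefficient $1$ in the next lemma is what allows us to keep the upload constraint unchanged.

**Lemma 5.** We have $w^\tau\le1/4$. Moreover, for every interval $I\subseteq[1,T]$,
$$\sum_{\tau\in I}\Big(\alpha\sum_sJ_s^{\tau,\sigma}+w^\tau\Big)\le(1+8\sigma)|I|+7k.$$

*Proof.* Use tolerance $\sigma$, fix a model, and follow the reference policy. Write
$$\Phi^\tau=X^\tau(\hat h^\tau),\qquad X'=X^{\tau+1}(\hat h^\tau),\qquad\theta=d(\hat h^\tau,u^\tau),\qquad J=J^\tau .$$
Define the *unused part* of the upload by
$$\ell^\tau=\chi^\tau-(X'-\Phi^{\tau+1}).$$
The bracket equals $X'-J$ if an upload is stored, and zero otherwise. Since $X'-J\le\min\{\theta,1-J\}$,
$$\kappa\chi^\tau\le\ell^\tau\le2\chi^\tau,\qquad\text{where }\kappa=\max\{1-\theta,J\}.\tag{9}$$
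Equation (5) gives
$$\alpha(X'-\theta)=\chi^\tau-\ell^\tau+\Phi^{\tau+1}-\Phi^\tau.\tag{10}$$
Let $\bar\ell^\tau=\mathbb E\sum_s\ell_s^\tau$, which lies in $[0,2]$.

*Load of the checks.* By (6),
$$X'-\theta\ge|J-\theta|-\theta=J-2\min\{J,\theta\} .$$
We also have $\min\{J,\theta\}\le2\theta\sqrt\kappa$. To see this, use $\kappa\ge1/2$ when $\theta\le1/2$, and $\kappa\ge J$ otherwise.

By AM–GM, together with $\theta\le r^\tau/\sigma$ and $(\alpha/\sigma)^2\le\sigma$,
$$2\alpha\min\{J,\theta\}\le4\alpha\theta\sqrt\kappa\le\frac{q^\tau\kappa}2+8\sigma\frac{(r^\tau)^2}{q^\tau}.$$
By (9), $\mathbb E[q^\tau\kappa]\le\mathbb E\ell^\tau$.

Insert these bounds into (10), take expectations, and sum over the models and over $I$. The uploads total at most $|I|$. If $t$ is the last round of $I$, the boundary term satisfies
$$\mathbb E\sum_s\Phi_s^{t+1}\le\frac{\mathbb ER^t}\sigma+\sum_sJ_s^{t,\sigma}\le5.5k$$
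by (2), (6) and (7). Using (2) once more, we obtain
$$\sum_{\tau\in I}\Big(\alpha\sum_sJ_s^{\tau,\sigma}+\frac{\bar\ell^\tau}2\Big)\le(1+8\sigma)|I|+6k.\tag{11}$$

*Load of Step 1.* Fix $\tau$, and define
$$M_s=\sum_{\tau-k<t<\tau}\chi_s^t,\qquad\lambda_s=\sum_{\tau-k<t<\tau}\mathbb E\ell_s^t,\qquad\rho_s=\sum_{\tau-k\le t\le\tau}(r_s^t)^2.$$
Summing (10) over the $k-1$ rounds in $M_s$ gives $\mathbb EM_s\le2+\lambda_s$.

By (3), $b_s^\tau\le\sqrt{(M_s+2)\rho_s}$ on every path. Taking expectations and applying Cauchy–Schwarz,
$$(b_s^\tau)^2\le(4+\lambda_s)\,\mathbb E\rho_s.$$
The choice $y_s=\alpha\lambda_s$ therefore makes the left side of (1) at most
$$4k\sum_s\mathbb E\rho_s\le4k(k+1+L)\le12k^2 .$$
This choice is feasible, so the minimizer satisfies
$$\sum_sy_s^\tau\le\alpha\sum_{\tau-k<t<\tau}\bar\ell^t\le2.$$
Since $\sum_j\gamma_j\le1/8$, we get $w^\tau\le1/4$.

Shifting $I$ by at most $(j+1)k$ rounds increases $\sum_I\bar\ell^\tau$ by at most $2(j+1)k$. Hence
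$$\sum_{\tau\in I}w^\tau\le\sum_j\gamma_j\Big(\sum_{\tau\in I}\bar\ell^\tau+2(j+1)k\Big)\le\frac12\sum_{\tau\in I}\bar\ell^\tau+k.$$
Combining this with (11) proves the lemma. ∎

From now on, $X_s^\tau$ and $J_s^\tau$ use the model's own tolerance $z_s$. Bound (7) still applies.

**Lemma 6.** For each fixed interval $I\subseteq[1,T]$, except with negligible probability over the tolerances,
$$\sum_{\tau\in I}\Big(\alpha\sum_sJ_s^\tau+w^\tau\Big)\le(1-2\sigma)|I|+7k.$$

*Proof.* If $\alpha\sum_{\tau\in I}\sum_sJ_s^{\tau,\sigma}\le|I|/2$, the claim follows from $w^\tau\le1/4$. Otherwise, consider the savings
$$D_s=\alpha\sum_{\tau\in I}\big(J_s^{\tau,\sigma}-J_s^{\tau,12}\big)\in[0,\alpha|I|].$$
By (8), they total at least $|I|/4$. Each is realized independently with probability $80\sigma$, so the realized savings have mean at least $20\sigma|I|$. By Chernoff's bound, they fall below $10\sigma|I|$ with probability at most $e^{-20\sigma k/8}$. This is negligible because $\sigma k\ge S^{1/4}$. Now apply Lemma 5. ∎

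### D.2 The Queue

We use Freedman's inequality [15]. For a martingale starting at zero with increments bounded by $B$, the probability of reaching $x$ while the sum of conditional variances is at most $\Sigma$ is at most
$$\exp\Big(-\frac{x^2}{2\Sigma+2Bx/3}\Big).$$

**Lemma 7.** For each $\tau$, the event $A^\tau>24k$ is negligible.

*Proof.* Let $Q^t$ count the queued models. Put
$$d_s^t=d_s(g_s^t,u_s^t),\qquad Y^t=Q^t+\sum_sX_s^t(g_s^t)\in[0,2S].$$
By (5) and (6), $|X_s^t(g_s^t)-d_s^t|\le J_s^t$. With (7), this gives
$$A^t\le Q^t+\sum_sd_s^t\le Y^t+4k,\qquad Y^t\le2A^t+4k.\tag{12}$$

*Drift.* The conditional expected change of model $s$'s queue indicator is at most $\alpha d_s^t-\pi_s$. By (5), that of $X_s^t(g_s^t)$ is exactly $\alpha J_s^t-\alpha d_s^t$. The drift of $Y$ is therefore at most
$$\alpha\sum_sJ_s^t-\sum_s\pi_s\le4.$$

Call round $t$ *busy* if $A^t\ge k$. In a busy round, $\sum_s\pi_s=1-\sigma-w^t$. Condition on tolerances for which Lemma 6 holds on all intervals of rounds within $(\tau-S^2,\tau]$. This excludes only a negligible event. On any such interval $I$ of busy rounds, the cumulative drift is at most $7k-\sigma|I|$.

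*Fluctuations.* Subtract the drift from $Y$. In each round, reveal first the regular upload and then the other models' checks one at a time.

A check changes a model's contribution by at most $2$. Learning that $s$ is not the regular upload changes its outcome distribution by $\pi_s$ in total variation. The first martingale increment is thus at most $8$ in absolute value.

Each later increment is at most $4$ and has variance at most $4\alpha d_s^t$. Indeed, the model joins the queue with probability at most $\alpha d_s^t$. It is checked with probability at most $\alpha$, and by (6) a check changes $X_s^{t+1}$ by at most $d_s^t$. The total conditional variance of a round is at most
$$64+4\alpha\sum_sd_s^t.\tag{13}$$

*Long busy periods.* Suppose all rounds in $(\tau-S^2,\tau]$ are busy. Since $Y\in[0,2S]$, the martingale rises by at least $\sigma S^2/2$ over this interval. By (13), its total variance is $O(S^{9/4})$. Freedman's inequality makes this event negligible.

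*Short busy periods.* Otherwise, suppose $A^\tau>24k$, and let $t_0\in(\tau-S^2,\tau)$ be the last round that is not busy. We count round $0$ as not busy. By (12), $Y^{t_0}<6k$ and $Y^\tau>20k$.

Let $t_0+j$ be the first later round with $Y>20k$. Over these $j$ rounds, the martingale rises by at least $6k+\sigma j$. By (12) and (13), its total variance is at most $160j$. For fixed $t_0$ and $j$, Freedman's inequality bounds the probability by $e^{-\Omega(\sigma k)}$. A union bound over at most $S^4$ pairs finishes the proof. ∎

### D.3 The Second Moment

**Movement that is not queued.** Call a check of an unqueued model *flagged* if it queues the model or is a regular upload. Given a check, this happens with probability $d_s^t$. For the analysis, flag each check of a queued model with probability $d_s^t$ as well, using a fresh coin.

For a fixed model, the check indicators are independent Bernoulli($\alpha$) variables. Given the check times and the tolerances, its flags are independent.

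Let $\xi_s^t$ be the total checkpoint movement over the checks after the last flagged check, through round $t$. A movement of size $x$ is unflagged with probability at most $e^{-x/z_s}$. Reading the checks backward from $t$ gives
$$\Pr(\xi_s^t>x\mid z)\le e^{-x/z_s}.\tag{14}$$

**Residual decomposition.** Fix $\tau$. Let $t_s$ be the last round before $\tau$ in which $s$ was checked and ended the round unqueued, or $0$ if there is none. A model leaves the queue only by a regular upload. Hence every check after its last regular upload, through round $t_s$, was unflagged. It follows that $\|u_s^{t_s}-h_s^\tau\|\le\xi_s^{t_s}$. With $H_s=\lfloor(\tau-t_s)/k\rfloor$,
$$\delta_s^\tau\le\xi_s^{t_s}+\sum_{j=0}^{H_s}b_s^{\tau-jk}.\tag{15}$$

In any round, $s$ is checked and ends unqueued with conditional probability $\pi_s+\alpha(1-a_s)$. Since $1-\sigma-w^t\ge1/2$, this probability is always at least $1/(2S)$. It is at least $\alpha/48$ when $A^t\le24k$.

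**The good event.** Let $\mathcal G$ be the event that, for all $s$ and all $t\in[\tau-S^2,\tau]$,
$$A^t\le24k,\qquad\xi_s^t\le z_sS^{1/20},\qquad\tau-t_s\le S^2 .$$
By Lemma 7, (14) and the bound $1/(2S)$, the probability of $\mathcal G^c$ is smaller than every inverse polynomial in $S$.

On the other hand, $\mathbb E(c^\tau)^2$ is polynomially bounded in $S$, uniformly in $\tau$. Indeed, $p_s^\tau\ge f_s\ge\sigma^2/(12S)$. Moreover, $\tau-t_s$ has a geometric tail of scale $2S$, each $\xi_s^t$ obeys (14), and $b_s^t\le3k$ by (2) and (3). Thus (15) bounds $\mathbb E(\delta_s^\tau)^4$ polynomially. By Cauchy–Schwarz, $\mathbb E[c^\tau\mathbb 1_{\mathcal G^c}]=o(1)$.

**Models with $a_s<1$.** These models are unqueued, and $\delta_s^\tau\le\xi_s^{\tau-1}+z_s$. By (14), their expected contribution is
$$O\Big(\mathbb E\sum_s\frac{z_s^2}{f_s}\Big)=O\Big(\frac{\mathbb E(\sum_sz_s)^2}\sigma\Big)=O(S^{3/2}).$$

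**Models with $a_s=1$.** On $\mathcal G$, these models have $p_s^\tau\ge\alpha/48+\bar y_s^\tau$. The first term of (15) contributes
$$O\Big(kS^{1/10}\,\mathbb E\sum_sz_s^2\Big)=O(S^{3/4+1/10+1/2})=o(S^{3/2}).$$

For the second term, note that $p_s^\tau\ge\gamma_j(\alpha+y_s^{\tau-jk})/48$ for every $j$. The bound $\alpha/48$ above also gives
$$\Pr(\{H_s\ge j\}\cap\mathcal G)\le2e^{-j/48}.$$
The quantities $b$ and $y$ are deterministic. By Cauchy–Schwarz and (1), this term contributes at most a constant times
$$\sum_{j\ge0}\frac1{\gamma_j}\sum_s\mathbb E\big[(H_s+1)\mathbb 1_{\{H_s\ge j\}\cap\mathcal G}\big]\frac{(b_s^{\tau-jk})^2}{\alpha+y_s^{\tau-jk}}
=O\Big(k^2\sum_{j\ge0}(j+1)^4e^{-j/48}\Big)=O(S^{3/2}).$$

Adding these contributions gives $\mathbb Ec^\tau=O(S^{3/2})$. ∎
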